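# The Exact Sample Complexity of Linear Stochastic Approximation for Off-Policy Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient Temporal Difference methods evaluate a policy from off-policy data using $O(d)$ time per sample and $O(d)$ memory. We determine how many samples the best method of this kind needs. Let $\ell$ be the leverage of the features, $\lambda$ the least eigenvalue of their covariance, and $s$ the least singular value of the whitened Bellman matrix, so that $1/s$ acts as a horizon. Over all linear stochastic approximation schemes with prescribed stepsizes, on any number of timescales, the optimal sample size for accuracy $\epsilon$ is, up to universal constants,
$$\frac{\ell}{s^2\epsilon^2}+\frac1s\sqrt{\frac{\ell}{\lambda}}\,\ln\frac1\epsilon .$$
A one-pass scheme storing eight vectors attains it. The first term is necessary for every estimator, and the sum is $O(\ell/(s\epsilon)^2+1/\lambda)$. Thus the costs of a long horizon and of ill-conditioned features add. For two-timescale GTD(0), GTD2 and TDC they multiply.

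## 1 Introduction

Policy evaluation with linear function approximation amounts to solving a linear system that is observed through samples. Least-squares Temporal Difference learning (LSTD) estimates the whole system (Bradtke and Barto, 1996). Its accuracy does not depend on the conditioning of the features, but it stores a $d\times d$ matrix. Stochastic Approximation (SA) stores only a few vectors. For off-policy data, the standard SA methods are the two-timescale algorithms GTD(0), GTD2 and TDC (Sutton et al., 2008, 2009).

Dalal et al. (2018) gave the first finite sample analysis of these algorithms in their two-timescale form. They asked whether their rate reflects the analysis or the problem. They also pointed out that the inverse eigenvalues in their constants strongly affect performance. The dependence on the number of samples has since been settled. The dependence on the eigenvalues determines how much data one pays for giving up the matrix, and it is the subject of this work.

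### 1.1 Related Work

Dalal et al. (2020) and Kaledin et al. (2020) obtain tight rates in the iteration index for linear two-timescale SA. Butyrin et al. (2025) add higher moments and Gaussian approximation. For off-policy TDC, G. Li et al. (2024) give an explicit sample complexity whose $\epsilon^{-2}$ term carries high powers of two inverse eigenvalues. Raj et al. (2022) prove $O(1/n)$ rates for gradient TD that do not involve the strong convexity parameter of the objective. Perdomo et al. (2023) analyze off-policy LSTD in terms of leverage and the whitened Bellman matrix, and we adopt their parameters.

On-policy, the closest work is that of T. Li et al. (2023). Their variance-reduced method is instance-optimal, and its deterministic complexity is optimal for well-conditioned features. In general, that complexity involves the product of the horizon and the condition number of the features. Eigenvalue-free bounds, known for regression (Bach and Moulines, 2013), are studied for linear SA by Lakshminarayanan and Szepesvári (2018) and for TD(0) by Kobeissi and Berthier (2026).

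Several of our tools are known.

- The fast recursion and its potential function come from accelerated SGD for least squares (Jain et al., 2018). Chen et al. (2026) nest regression-like inner loops inside an accelerated method for generalized linear prediction.
- Alternating updates in bilinear games conserve a quadratic form (Bailey et al., 2020). C. J. Li et al. (2022) use restarted averaging in such games.
- Recentring on a batch follows Frostig et al. (2015) and T. Li et al. (2023).
- Lower bounds by polynomial approximation, for stochastic methods with prescribed coefficients, follow Arjevani and Shamir (2016).

### 1.2 Our Contributions

- We find the sample complexity of linear SA for off-policy evaluation, with matching bounds in all four parameters and no logarithmic gap (Theorem 1).
- We give a scheme that attains it. The key observation is that a truncated fast loop is exactly unbiased for a fixed preconditioner. Its errors therefore average out even in a slow loop with no damping (Theorem 2).
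- The same scheme attains the asymptotic risk of LSTD, with leading constant one (Theorem 3). A version that knows neither $\lambda$ nor $s$ is minimax optimal once $n\gtrsim 1/\lambda+\ell/s^2$ (Theorem 4).
- We show that two-timescale GTD(0), GTD2 and TDC are polynomially suboptimal (Proposition 7).

| Method | Samples for accuracy $\epsilon$ |
|---|---|
| Any estimator | $\gtrsim \ell/(s\epsilon)^2$ |
| GTD(0), GTD2, TDC with $\alpha_n\le\beta_n\le1$ | $\gtrsim \ell/(s\epsilon)^2+1/(\lambda s^2)$ |
| Best linear scheme | $\asymp \ell/(s\epsilon)^2+s^{-1}\sqrt{\ell/\lambda}\,\ln(1/\epsilon)$ |
| Our scheme, given only $\ell$ and $n$ | $\lesssim \ell/(s\epsilon)^2+1/\lambda$ |

*Table 1: Worst-case sample sizes. All four rows are proved below.*

## 2 Preliminaries

We observe independent copies of a triple $(\phi,\psi,r)\in\mathbb R^d\times\mathbb R^d\times\mathbb R$. Let
$$A=\mathbb E[\phi\psi^\top],\qquad b=\mathbb E[r\phi],\qquad C=\mathbb E[\phi\phi^\top].$$
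The goal is to solve $A\theta^*=b$. In Reinforcement Learning (RL), $\phi$ and $\phi'$ are the features of a state and its successor. Up to a common scaling, $\psi=\phi-\gamma\phi'$ and $r$ is the reward.

Write $\|x\|_M^2=x^\top Mx$. We measure error by $\|\theta-\theta^*\|_C$, the root mean square difference between the two value functions. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants only. We use the following assumptions.

**$\mathcal A_1$.** $\|\phi\|,\|\psi\|\le1$ a.s., $\mathbb E r^2<\infty$, and $A\theta^*=b$ for some $\theta^*$.

**$\mathcal A_2$.** For given $\ell\ge1$ and $0\le\mu_2\le\mu_1\le1$, the matrices $H_i=C+\mu_iI$ are invertible and
$$\|\phi\|^2_{H_2^{-1}}\le\ell\ \text{ a.s.},\qquad \|\psi\|^2_{H_1^{-1}}\le\ell\ \text{ a.s.},\qquad \mathbb E[\psi\psi^\top]\preceq H_1 .$$

**$\mathcal A_3$.** $C\succeq\lambda I$ and $\sigma_{\min}(C^{-1/2}AC^{-1/2})\ge s$, where $\lambda,s>0$.

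Let $\mathcal P(\ell,\lambda,s)$ be the set of problems that satisfy $\mathcal A_1$–$\mathcal A_3$ with $\mu_1=\mu_2=0$, normalized so that $\|\theta^*\|_C\le1$ and $\mathbb Er^2\le1$. These problems also satisfy $\mathcal A_2$ with positive $\mu_1,\mu_2$. Since $\mathcal A_1$ and $\mathcal A_3$ bound both leverages by $1/\lambda$, we may take $\ell\le1/\lambda$.

**Remark 1.** The matrix $A$ need not be positive definite or stable, so TD(0) may diverge. For GTD2 and TDC, the slow and fast driving matrices are $A^\top C^{-1}A$ and $C$. The eigenvalue bounds $q_1,q_2$ of Dalal et al. (2018) therefore correspond to $\lambda s^2$ and $\lambda$.

**Definition (Linear scheme).** A linear scheme keeps vectors $x^1,\dots,x^p\in\mathbb R^d$, initially zero. On reading sample $t$, it sets
$$x^i_{t+1}=\sum_{j=1}^p M^{ij}_t x^j_t+v^i_t,$$
where
$$M_t^{ij}\in\operatorname{span}\{I,\ \phi_t\phi_t^\top,\ \phi_t\psi_t^\top,\ \psi_t\phi_t^\top,\ \psi_t\psi_t^\top\},\qquad v^i_t\in\operatorname{span}\{r_t\phi_t,\ r_t\psi_t\}.$$
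After $n$ samples it returns $\hat\theta=x_n^1$. The number $p$ and the real coefficients of these combinations may depend on $t,n,d,\ell,\lambda,s,\epsilon$, but not on the data.

**Remark 2.** The class contains TD(0), GTD(0), GTD2, TDC and residual gradient methods, with arbitrary stepsize sequences. It also allows any number of timescales, negative stepsizes, momentum, minibatches, averaging, target networks, restarts and one-pass variance reduction.

## 3 Main Results

We first state the optimal sample complexity. We then describe the scheme that attains it and give its finer guarantees.

### 3.1 The Optimal Sample Complexity

Let $n^*(\ell,\lambda,s,\epsilon)$ be the least $n$ for which, in every dimension, some linear scheme with $n$ samples has $\mathbb E\|\hat\theta-\theta^*\|_C^2\le\epsilon^2$ throughout $\mathcal P(\ell,\lambda,s)$.

**Theorem 1 (Sample Complexity of Linear SA).** *Let $1\le\ell\le1/\lambda$ and $s,\epsilon\in(0,1/8]$. Then*
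$$n^*(\ell,\lambda,s,\epsilon)\ \asymp\ \frac{\ell}{s^2\epsilon^2}+\frac1s\sqrt{\frac\ell\lambda}\,\ln\frac1\epsilon. \tag{1}$$
*The upper bound is attained with $p=8$ and $O(d)$ operations per sample. The first term is a lower bound for arbitrary estimators.*

**Proof.** Section 4 gives an outline. The lower bounds are in Appendix A and the upper bound is in Appendix C. ∎

The second term in (1) is the product of $\sqrt\ell/(s\epsilon)$ and $\epsilon\ln(1/\epsilon)/\sqrt\lambda$. Since $\epsilon\ln(1/\epsilon)\le1$,
$$n^*\lesssim \frac{\ell}{s^2\epsilon^2}+\frac1\lambda .$$
Here $1/\lambda$ is the time that plain SGD needs on a supervised regression problem with the same features. It is paid once, however long the horizon is.

### 3.2 The Scheme

Fix $0<\mu_2\le\mu_1\le1$ and an integer $K\ge1$. Set
$$m=\Big\lceil c_0\max\big\{\ell K,\ \sqrt{\ell/\mu_2}\big\}\Big\rceil, \tag{2}$$
where $c_0\ge72$ is a universal constant chosen in Appendix B. Every step below that involves data uses a fresh sample.

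**Fast loop.** The routine $\mathrm{Fast}(\mu;g_t)$ takes a rule that produces a vector $g_t$ from sample $t$. Let $\eta=1/9$, $\tau=\eta\sqrt{\mu/\ell}$ and $x_0=z_0=0$. For $t=0,\dots,m-1$, set
$$\begin{aligned} y_t&=\frac{x_t+\tau z_t}{1+\tau}, & G_t&=(\phi_t\phi_t^\top+\mu I)y_t-g_t,\\ x_{t+1}&=y_t-\eta G_t, & z_{t+1}&=(1-\tau)z_t+\tau y_t-\frac\tau\mu G_t .\end{aligned} \tag{3}$$
Return $\bar y=\frac1m\sum_{t<m}y_t$.

**Slow loop.** The routine $\mathrm{Slow}(f)$ approximately solves $Au=f$. Let $u_0=w_0=0$. For $k=0,\dots,K-1$, set
$$\begin{aligned} w_{k+1}&=w_k+\tfrac12\,\mathrm{Fast}\big(\mu_2;\ f-\phi_t\psi_t^\top u_k\big),\\ u_{k+1}&=u_k+\tfrac12\,\mathrm{Fast}\big(\mu_1;\ \psi_t\phi_t^\top w_{k+1}\big).\end{aligned} \tag{4}$$
Return $\bar u=\frac1K\sum_{k<K}u_k$. This uses $2Km$ samples.

**Recentring.** A *round* with batch size $M$ updates the estimate $\theta$ by
$$f=\frac1M\sum_{t=1}^M(r_t-\psi_t^\top\theta)\phi_t,\qquad \theta\leftarrow\theta+\mathrm{Slow}(f). \tag{5}$$

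The stored vectors are $\theta,f,u,w,x,z$ and two running averages. Any sequence of rounds is thus a linear scheme with $p=8$.

**Theorem 2 (Main Technical Result).** *Assume $\mathcal A_1$ and $\mathcal A_2$. For $f\in\mathbb R^d$, let*
$$J_f(u)=\|f-Au\|^2_{H_2^{-1}}+K^{-2}\|u\|^2_{H_1}.$$
*Then $\bar u=\mathrm{Slow}(f)$ satisfies $\mathbb E J_f(\bar u)\le400\min_uJ_f(u)$.*

**Proof.** See Appendix B. ∎

### 3.3 Convergence Rates

Let $V=\mathbb E\|A^{-1}\phi\,(r-\psi^\top\theta^*)\|_C^2$. This is the asymptotic risk of LSTD. For finite Markov reward processes it is also the local asymptotic minimax risk (T. Li et al., 2023, Proposition 1).

**Theorem 3 (Instance-Dependent Rate).** *Assume $\mathcal A_1$–$\mathcal A_3$, with $\mathcal A_2$ holding for $\mu_1=\mu_2=0$. Fix $\rho\in(0,1/4]$, $M\ge1$ and an integer $L\ge1$. Starting from $\theta_0=0$, run $L$ rounds with*
$$\mu_1=\mu_2=\lambda,\qquad K=\lceil 80/(s\rho)\rceil,\qquad M_j=\big\lceil\max\{\ell K^2,\rho^{L-j}M\}\big\rceil\quad(j=1,\dots,L).$$
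*Then*
$$\big(\mathbb E\|\theta_L-\theta^*\|_C^2\big)^{1/2}\le\rho^L\|\theta^*\|_C+(1+3\sqrt\rho)\sqrt{V/M},$$
*and the number of samples used is at most*
$$\frac M{1-\rho}+O\Big(L\Big[\frac{\ell}{s^2\rho^2}+\frac1{s\rho}\sqrt{\frac\ell\lambda}\Big]\Big).$$

With $\rho=M^{-1/4}$ and $L=3$, the scheme uses $n=(1+o(1))M$ samples and has mean square error at most $(V+o(1))/n$.

The next result does not use $\mathcal A_3$. Let $c_1=64c_0^2$.

**Theorem 4 (Eigenvalue-Free Rate).** *Let $n\ge c_1\ell$, and assume $\mathcal A_1$ and $\mathcal A_2$ with $\mu_2\ge1/n$. Starting from zero, run one round with $M=\lfloor n/2\rfloor$ and $K=\lfloor\sqrt{n/(c_1\ell)}\rfloor$. This uses at most $n$ samples, and*
$$\mathbb E\|b-A\hat\theta\|^2_{H_2^{-1}}+\frac\ell n\,\mathbb E\|\hat\theta-\theta^*\|_{H_1}^2\ \lesssim\ \frac\ell n\big(\mathbb Er^2+\|\theta^*\|^2_{H_1}\big). \tag{6}$$
*In particular, take $\mu_1=\mu_2=1/n$. On every class $\mathcal P(\ell,\lambda,s)$ with $\lambda\ge1/n$,*
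$$\mathbb E\|b-A\hat\theta\|_{C^{-1}}^2\lesssim\frac\ell n,\qquad \mathbb E\|\hat\theta-\theta^*\|_C^2\lesssim\frac{\ell}{s^2n}. \tag{7}$$

Theorems 3 and 4 are proved in Appendix C.

**Remark 3.** The first quantity in (7) is the mean square projected Bellman error, which GTD2 and TDC are designed to minimize. Its bound contains no eigenvalue. The scheme behind (7) needs only $\ell$ and $n$ as input.

## 4 Proof Outline of Theorem 1

### 4.1 The Fast Loop Need Not Converge

Two-timescale analyses usually show that the fast iterate stays near its equilibrium, and treat the remainder as a tracking error. We instead stop the fast loop when it is accurate only up to a constant factor.

By linearity, its expected output is exactly $P\,\mathbb Eg_t$. The symmetric matrix $P$ does not depend on the input and is within a factor of two of $(C+\mu I)^{-1}$. Truncation therefore changes the preconditioner but introduces no bias into the equation being solved. This takes $m\asymp\sqrt{\ell/\mu}$ samples, and the output has relative variance $O(\ell/m)$.

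### 4.2 The Slow Loop Conserves Energy

In the coordinates defined by the two preconditioners, the mean of (4) is an undamped oscillator. It preserves a quadratic form, so the unbiased errors of the fast loop accumulate as a martingale. Their total relative variance is $O(K\ell/m)$, which (2) keeps small.

The averaged residual telescopes to $2w_K/K$ plus averaged noise, so it is $O(1/K)$. A constant-factor reduction of the error thus takes $K\asymp1/s$ slow steps. The cost is
$$2Km\asymp\frac\ell{s^2}+\frac1s\sqrt{\frac\ell\lambda}.$$
Repeating this over $\ln(1/\epsilon)$ rounds with growing batches gives (1).

### 4.3 No Linear Scheme Is Faster

For one-hot features in dimension about $\ell$, each coordinate sees about $n/\ell$ samples. Its conditional mean is then a polynomial of that degree in the parameters of the problem.

The relative error equals one when $A=0$, yet it must be at most $\epsilon$ on every admissible problem. We construct a curve of problems that is admissible except on an arc of length about $s\sqrt{\lambda\ell}$ around $A=0$. A polynomial can fall from $1$ to $\epsilon$ over that arc only if its degree is of order at least $\ln(1/\epsilon)/(s\sqrt{\lambda\ell})$.

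## 5 Applications to Reinforcement Learning

Each sample consists of a state with feature $\phi$, a reward $R$, and a successor under the target policy with feature $\phi'$. Samples are independent, $\|\phi\|,\|\phi'\|,|R|\le1$, and $\gamma\in(0,1)$. The TD fixed point $\theta^*$ solves $\mathbb E[\phi(\phi-\gamma\phi')^\top]\theta^*=\mathbb E[R\phi]$. Proofs for this section are in Appendix D.

### 5.1 Off-Policy and On-Policy Evaluation

**Corollary 5 (Off-Policy Evaluation).** *Let $C\succeq\lambda I$. Suppose that, for some $D\ge1$,*
$$\mathbb E[\phi'\phi'^\top]\preceq DC,\qquad \|\phi\|^2_{C^{-1}}\le\ell\ \text{ a.s.},\qquad \|\phi'\|^2_{C^{-1}}\le D\ell\ \text{ a.s.}$$
*Let $s_0=\sigma_{\min}(I-\gamma C^{-1/2}\mathbb E[\phi\phi'^\top]C^{-1/2})>0$ and $\epsilon\le1/8$. The scheme attains $\mathbb E\|\hat\theta-\theta^*\|_C^2\le\epsilon^2(1+\|\theta^*\|_C)^2$ with*
$$O\Big(\frac{D\ell}{s_0^2\epsilon^2}+\frac1{s_0}\sqrt{\frac{D\ell}{\lambda}}\ln\frac1\epsilon\Big)=O\Big(\frac{D\ell}{s_0^2\epsilon^2}+\frac1\lambda\Big)\quad\text{samples}.$$

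On-policy, $\phi$ and $\phi'$ have the same law, so $D=1$ and $s_0\ge1-\gamma$. In that case $\lambda$ can be removed altogether.

**Corollary 6 (On-Policy Evaluation).** *Suppose that $\phi$ and $\phi'$ have the same law, and put $s=(1-\gamma)/2$. Let $\ell\ge1$, $\mu$ and $n$ satisfy*
$$\|\phi\|^2_{(C+\mu I)^{-1}}\le\ell\ \text{ a.s.},\qquad n\ge\frac{c_1\ell}{s^2},\qquad \frac1n\le\mu\le\frac{\ell}{s^2n}.$$
*The scheme of Theorem 4, with $\mu_2=\mu$ and $\mu_1=\mu s^2n/\ell$, gives*
$$\mathbb E\|\hat\theta-\theta^*\|_C^2\lesssim\frac{\ell\,(1+\|\theta^*\|_C^2)}{(1-\gamma)^2n}+\mu\|\theta^*\|^2 .$$

At $\mu=1/n$, the last term is $\|\theta^*\|^2/n$. This is the bias of averaged SGD in supervised regression, and it contains no horizon. The bound does not involve the dimension, and $C$ may be singular.

### 5.2 The GTD Family

Let $\psi=\phi-\gamma\phi'$ and $\delta_n=R_n-\psi_n^\top\theta_n$. The three algorithms update
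$$\theta_{n+1}=\theta_n+\alpha_n\big[\psi_n\phi_n^\top w_n+\chi(\delta_n-\phi_n^\top w_n)\phi_n\big],$$
with $\chi=1$ for TDC and $\chi=0$ otherwise. GTD(0) uses $w_{n+1}=w_n+\beta_n(\delta_n\phi_n-w_n)$. GTD2 and TDC use $w_{n+1}=w_n+\beta_n(\delta_n-\phi_n^\top w_n)\phi_n$.

**Proposition 7.** *Let $s\le1/8$ and $\lambda\le1$. There is an on-policy problem in $\mathcal P(1,\lambda,s)$ with the following property. Run any of the three algorithms from zero, with any stepsizes $0\le\alpha_k\le\beta_k\le1$. If $n\le1/(5\lambda s^2)$, then every convex combination $\hat\theta$ of $\theta_0,\dots,\theta_n$ has $\|\hat\theta-\theta^*\|_C\ge1/2$. The same holds with the sparse projections of Dalal et al. (2018), under their conditions on the radii.*

For example, let $\lambda=s^2/\ell$ and fix $\epsilon$. These algorithms need order at least $\ell/s^4$ samples. Our scheme needs order $\ell/s^2$, which no estimator can improve.

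## 6 Discussion

Theorem 1 identifies what linear SA costs in data. It attains the statistical limit whenever the first term of (1) dominates. Otherwise, no choice of stepsizes, momentum or additional timescales improves on the second term.

That second term is a lower bound for schemes with data-independent coefficients, and its hard instances are off-policy. It is not a lower bound for all algorithms with $O(d)$ memory. Memory lower bounds in terms of conditioning are conjectured for regression by Sharan et al. (2019).

Our upper bounds are in mean square, assume independent samples, and require a bound on $\ell$. We have not optimized the constants. The sharp dependence on the confidence level, and on the mixing time of a single trajectory, is left for future work.

## References

- Y. Arjevani and O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. *NeurIPS*, 2016.
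- F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate O(1/n). *NeurIPS*, 2013.
- J. Bailey, G. Gidel, and G. Piliouras. Finite regret and cycles with fixed step-size via alternating gradient descent-ascent. *COLT*, 2020.
- S. Bradtke and A. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 1996.
- B. Butyrin, A. Rubtsov, A. Naumov, V. Ulyanov, and S. Samsonov. Gaussian approximation for two-timescale linear stochastic approximation. arXiv:2508.07928, 2025.
- Q. Chen, S. Ding, and C. Fang. Accelerating single-pass SGD for generalized linear prediction. arXiv:2603.01951, 2026.
- G. Dalal, B. Szörényi, G. Thoppe, and S. Mannor. Finite sample analysis of two-timescale stochastic approximation with applications to reinforcement learning. *COLT*, 2018.
- G. Dalal, B. Szörényi, and G. Thoppe. A tale of two-timescale reinforcement learning with the tightest finite-time bound. *AAAI*, 2020.
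- R. Frostig, R. Ge, S. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.
- P. Jain, S. Kakade, R. Kidambi, P. Netrapalli, and A. Sidford. Accelerating stochastic gradient descent for least squares regression. *COLT*, 2018.
- M. Kaledin, E. Moulines, A. Naumov, V. Tadic, and H.-T. Wai. Finite time analysis of linear two-timescale stochastic approximation with Markovian noise. *COLT*, 2020.
- Z. Kobeissi and É. Berthier. Fast and robust convergence rate for TD(0) with linear function approximation, universal learning steps and i.i.d. samples. arXiv:2606.05967, 2026.
- C. Lakshminarayanan and C. Szepesvári. Linear stochastic approximation: How far does constant step-size and iterate averaging go? *AISTATS*, 2018.
- C. J. Li, Y. Yu, N. Loizou, G. Gidel, Y. Ma, N. Le Roux, and M. Jordan. On the convergence of stochastic extragradient for bilinear games using restarted iteration averaging. *AISTATS*, 2022.
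- G. Li, W. Wu, Y. Chi, C. Ma, A. Rinaldo, and Y. Wei. High-probability sample complexities for policy evaluation with linear function approximation. *IEEE Trans. Inf. Theory*, 2024. arXiv:2305.19001.
- T. Li, G. Lan, and A. Pananjady. Accelerated and instance-optimal policy evaluation with linear function approximation. *SIAM J. Math. Data Sci.*, 2023. arXiv:2112.13109.
- J. Perdomo, A. Krishnamurthy, P. Bartlett, and S. Kakade. A complete characterization of linear estimators for offline policy evaluation. *JMLR*, 2023. arXiv:2203.04236.
- A. Raj, P. Joulani, A. György, and C. Szepesvári. Faster rates, adaptive algorithms, and finite-time bounds for linear composition optimization and gradient TD learning. *AISTATS*, 2022.
- V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.
- R. Sutton, C. Szepesvári, and H. Maei. A convergent O(n) algorithm for off-policy temporal-difference learning with linear function approximation. *NeurIPS*, 2008.
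- R. Sutton, H. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári, and E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.

## Appendix A. Tightness

Let $d=\lfloor\ell\rfloor\ge\ell/2$. Draw $J$ uniformly from $\{1,\dots,d\}$, and draw an independent sign $\xi$ with mean $\sigma$. For $c\in[\lambda d,1]$, put
$$\phi=\sqrt c\,e_J,\qquad\psi=\xi\phi,\qquad a=\sigma c .$$
Then $C=\mathbb E[\psi\psi^\top]=(c/d)I$, $A=(a/d)I$, and both leverages equal $d$. So $\mathcal A_2$ holds, and $\mathcal A_3$ holds if $|\sigma|\ge s$. Rewards will take the values $\pm1$.

In RL terms, the successor has feature $0$ or $2\phi/\gamma$. Rescaling all features by $\gamma/2$ brings these into the unit ball.

### A.1 The Statistical Term

Take $c=1$ and $\sigma=s$. For $\vartheta\in\{\pm1\}^d$, let $\mathbb E[r\mid J,\xi]=4\epsilon s\,\vartheta_J$. Then $\theta^*=4\epsilon\vartheta$, and the problem lies in $\mathcal P(\ell,\lambda,s)$.

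Put $\Delta=4\epsilon s$. If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of $n$ samples is
$$\frac nd\,\Delta\ln\frac{1+\Delta}{1-\Delta}\le\frac{3n\Delta^2}d .$$
For $n\le d/(96s^2\epsilon^2)$ this is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$.

Draw $\vartheta$ uniformly. Any estimator gets the sign of each $\theta^*_j$ wrong with probability at least $1/4$, and then has squared error at least $16\epsilon^2$ in that coordinate. As $\|\cdot\|_C^2$ averages over the coordinates, the risk is at least $4\epsilon^2$. Every estimator therefore needs $n\gtrsim\ell/(s\epsilon)^2$.

### A.2 A Bound for Trigonometric Polynomials

**Lemma 8.** *Let $g$ be a real trigonometric polynomial of degree at most $D$. Suppose that $|g|\le\epsilon^2$ on $[\omega_1,\omega_1+h]$, and that $|g|$ attains its global maximum $G$ at some $\omega_0\in[\omega_1-h,\omega_1]$. Then $G\le\frac12\epsilon^2(4e)^{4eDh+1}$.*

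**Proof.** Let $q=\lfloor4eDh\rfloor+1$. Interpolate $g$ by an algebraic polynomial at the nodes $\omega_1+ih/q$, $0\le i<q$. Each node is within $2h$ of $\omega_0$.

Bernstein's inequality gives $\|g^{(q)}\|_\infty\le D^qG$. The interpolation error at $\omega_0$ is therefore at most
$$G\,\frac{(2Dh)^q}{q!}\le G\Big(\frac{2eDh}q\Big)^q\le\frac G2 .$$
By Lagrange's formula, the interpolant at $\omega_0$ has modulus at most
$$\epsilon^2\sum_{i=0}^{q-1}\frac{(2q)^{q-1}}{i!\,(q-1-i)!}=\epsilon^2\,\frac{4^{q-1}q^q}{q!}\le\frac{\epsilon^2}4(4e)^q .$$
Adding the two bounds and rearranging proves the lemma. ∎

### A.3 The Conditioning Term

Put $u=\sqrt{\lambda d}$. If $u>1/8$, then $\sqrt{\ell/\lambda}\le8\ell$, and the second term of (1) is at most eight times the first. So assume $u\le1/8$.

**The problems.** For $|\sigma|\le1/2$, let $\mathbb E[r\mid J,\xi]=\sigma/(1+\sigma\xi)$, which lies in $[-1,1]$. The sign $\xi$ takes each value with probability $(1+\sigma\xi)/2$, so
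$$\mathbb E[r\mid J]=\sigma,\qquad\mathbb E[r\xi\mid J]=0.$$
Hence $\theta^*_j=c^{-1/2}$ for all $j$, and $\|\theta^*\|_C=1$. Call $(a,c)$ *admissible* if $u^2\le c\le1$ and $s\le|a|/c\le1/2$. Admissible pairs give problems in $\mathcal P(\ell,\lambda,s)$.

**Reduction to a polynomial.** Fix a linear scheme with $n$ samples and risk at most $\epsilon^2$ on this class. All sample matrices are diagonal, so the coordinates evolve separately. Condition on the index sequence $\mathbf J=(J_t)_{t<n}$, and let $N_j$ count the occurrences of $j$.

Each fresh sample is conditionally independent of the current iterates. So the conditional means of the $j$th coordinates follow the scheme with these substitutions.

- If $J_t\ne j$, every term involving the sample is zero.
- If $J_t=j$, then $\phi\phi^\top$ and $\psi\psi^\top$ become $c$, while $\phi\psi^\top$ and $\psi\phi^\top$ become $a$. The input $r\phi$ becomes $a\theta_j^*$, and $r\psi$ becomes $0$.

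By induction,
$$\mathbb E[\hat\theta_j\mid\mathbf J]=\theta_j^*\,Q_{\mathbf J,j}(a,c).$$
Here $Q_{\mathbf J,j}$ is a polynomial of total degree at most $N_j$, determined by $\mathbf J$ and the scheme, with $Q_{\mathbf J,j}(0,c)=0$. Define
$$F(a,c)=\frac1d\sum_{j=1}^d\mathbb E\Big[\mathbf 1\{N_j\le2n/d\}\,\big(1-Q_{\mathbf J,j}(a,c)\big)^2\Big].$$
The law of $\mathbf J$ does not depend on $(a,c)$. Thus $F$ is a nonnegative polynomial of degree at most $4n/d$. Markov's inequality gives $F(0,c)\ge1/2$. For admissible pairs, Jensen's inequality gives
$$F(a,c)\le\mathbb E\|\hat\theta-\theta^*\|_C^2\le\epsilon^2 .$$

**The curve.** Let $t(\omega)=\frac12\sin\omega$ and
$$g(\omega)=F\Big(\frac{t(\omega)^2-u^2}{2},\ t(\omega)^2+u^2\Big).$$
This is a trigonometric polynomial of degree at most $D=8n/d$. It depends only on $\sin^2\omega$, so its maximum $G$ is attained in $[0,\pi/2]$. Evaluating at $t=u$ shows that $G\ge1/2$.

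On this curve, $u^2\le c\le1$ and $|a|\le c/2$. A point can fail to be admissible only if $|t^2-u^2|<2s(t^2+u^2)$. For $t\ge0$ and $s\le1/8$, this implies $|t-u|<4su$.

Let $\omega_1=\arcsin(2u(1+4s))\le\arcsin(3/8)$ and $h=18su$. On $[0,\omega_1]$ we have $d\omega/dt=2/\cos\omega\le9/4$. So the inadmissible points of $[0,\pi/2]$ lie in $(\omega_1-h,\omega_1)$. Also $\omega_1+h\le\pi/2$. Since $G>\epsilon^2$, the maximum is attained at an inadmissible point, and Lemma 8 applies:
$$(4e)^{4eDh+1}\ge\epsilon^{-2}.$$
For $\epsilon\le1/8$, this gives $4eDh\ge\frac13\ln(1/\epsilon)$. Substituting $D$ and $h$,
$$n\ge\frac{d\,\ln(1/\epsilon)}{4700\,su}\gtrsim\frac1s\sqrt{\frac\ell\lambda}\,\ln\frac1\epsilon .$$
Together with A.1, this proves the lower bounds in Theorem 1. ∎

## Appendix B. Proof of Theorem 2

### B.1 The Fast Loop

Fix $\mu\in(0,1]$, put $H=C+\mu I$, and define the Hilbert norm
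$$|v|_*^2=\|v\|^2+\ell^{-1}\|v\|_{H^{-1}}^2 .$$

**Lemma 9 (Unbiased Preconditioning).** *Suppose that $\|\phi\|\le1$ and $\|\phi\|_{H^{-1}}^2\le\ell$ a.s., and let $m\ge72\sqrt{\ell/\mu}$. There is a symmetric matrix $P$, depending only on $H,\mu,\ell,m$, such that*
$$\tfrac12H^{-1}\preceq P\preceq\tfrac32H^{-1}$$
*and the following holds. If the pairs $(\phi_t,g_t)$ are i.i.d. and square integrable, with $\mathbb Eg_t=g$, then the output of (3) satisfies*
$$\mathbb E\bar y=Pg,\qquad\mathbb E\|\bar y-Pg\|_H^2\le\frac{207\,\ell}{m}\,S,\qquad S:=\|g\|^2_{H^{-1}}+\mathbb E|g_t-g|_*^2 .$$

**Proof.** The hypothesis on $m$ says that $m\tau\ge8$. Since $\|H\|\le2$ and $|\phi|_*^2\le2$, every fixed $v$ satisfies
$$|Hv|_*^2\le3\|v\|_H^2,\qquad\mathbb E|(\phi\phi^\top-C)v|_*^2\le2\|v\|_H^2. \tag{8}$$

*Step 1: a potential inequality.* Fix $X,Z$ and let $Y=(X+\tau Z)/(1+\tau)$. Let $G=HY+N$, where $N$ has mean zero. Put
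$$U=(1-\tau)Z+\tau Y,\qquad X^+=Y-\eta G,\qquad Z^+=U-\frac\tau\mu G .$$
Let $W=\|X\|^2+\mu\|Z\|^2_{H^{-1}}$, and define $W^+$ likewise. Because $\tau^2/\mu=\eta^2/\ell$,
$$\mathbb EW^+=\|Y\|^2+\mu\|U\|^2_{H^{-1}}-2\tau\langle U,Y\rangle-2\eta\|Y\|_H^2+\eta^2\,\mathbb E|G|_*^2 .$$
Convexity and $H\succeq\mu I$ give
$$\mu\|U\|^2_{H^{-1}}\le(1-\tau)\mu\|Z\|^2_{H^{-1}}+\tau\|Y\|^2 .$$
The identity $\tau U=Y-(1-\tau)X$ gives
$$-2\tau\langle U,Y\rangle\le(1-\tau)\|X\|^2-(1+\tau)\|Y\|^2 .$$
The terms in $\|Y\|^2$ cancel. Using (8),
$$\mathbb EW^+\le(1-\tau)W-(2\eta-3\eta^2)\|Y\|_H^2+\eta^2\,\mathbb E|N|_*^2. \tag{9}$$
Directly from the definitions, we also have
$$X^++Z^+=X+Z-(\eta+\tau/\mu)G. \tag{10}$$

*Step 2: the mean.* Subtract $H^{-1}g$ from each of $\mathbb Ex_t,\mathbb Ey_t,\mathbb Ez_t$. The results follow the recursion of Step 1 with $N=0$. Hence
$$\mathbb Ey_t=(I-R_t(H))H^{-1}g,$$
where the polynomials $R_t$ depend only on $\mu$ and $\ell$.

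To bound them, start that recursion with $X=Z$ equal to a unit eigenvector of $H$, with eigenvalue $\kappa\in[\mu,2]$. Then $W_0\le2$, and (9) gives $W_t\le2(1-\tau)^t$. Therefore
$$|R_t(\kappa)|\le\|X_t\|+\tau\|Z_t\|\le\big(1+\tau\sqrt{\kappa/\mu}\big)\sqrt{W_t}\le2(1-\tau)^{t/2}.$$
It follows that $\|\mathbb Ey_t\|_H\le3\|g\|_{H^{-1}}$, and that $\big|\frac1m\sum_{t<m}R_t(\kappa)\big|\le4/(m\tau)\le1/2$. The matrix
$$P=\Big(I-\frac1m\sum_{t<m}R_t(H)\Big)H^{-1}$$
has the stated bounds and satisfies $\mathbb E\bar y=Pg$.

*Step 3: the variance.* Now let $X_t,Y_t,Z_t$ denote $x_t,y_t,z_t$ minus their means. They start at zero and follow the recursion of Step 1 with the martingale differences
$$N_t=(\phi_t\phi_t^\top-C)(Y_t+\mathbb Ey_t)-(g_t-g).$$
By (8) and Step 2, $\mathbb E|N_t|_*^2\le6\,\mathbb E\|Y_t\|_H^2+54S$. As $\eta=1/9$, inequality (9) becomes
$$\mathbb EW_{t+1}\le(1-\tau)\mathbb EW_t-\eta\,\mathbb E\|Y_t\|_H^2+54\eta^2S .$$
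Consequently,
$$\mathbb EW_m\le\frac{54\eta^2S}\tau,\qquad\sum_{t<m}\mathbb E\|Y_t\|_H^2\le6Sm,\qquad\sum_{t<m}\mathbb E|N_t|_*^2\le90Sm .$$
Summing (10) gives
$$H\sum_{t<m}Y_t=-\frac{X_m+Z_m}{\eta+\tau/\mu}-\sum_{t<m}N_t .$$
We take expected squared $H^{-1}$-norms. Since $\|X_m+Z_m\|_{H^{-1}}^2\le2W_m/\mu$, the first term contributes at most
$$\frac{2\mu\,\mathbb EW_m}{\tau^2}\le\frac{108\,\ell S}\tau\le13.5\,\ell Sm .$$
By orthogonality, the second contributes at most $90\ell Sm$. Hence $m^2\,\mathbb E\|\bar y-Pg\|_H^2\le2(13.5+90)\ell Sm$. ∎

### B.2 The Slow Loop

By (2), $\mathcal A_2$ and $\mu_1\ge\mu_2$, Lemma 9 applies to both calls in (4), conditionally on the past. Let $P_1$ and $P_2$ be the resulting matrices. They are deterministic and do not depend on $k$.

By Cauchy–Schwarz and $\mathcal A_2$,
$$w^\top Au=\mathbb E[(\phi^\top w)(\psi^\top u)]\le\|w\|_{H_2}\|u\|_{H_1}. \tag{11}$$
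In the first call $|\phi|_*^2\le2$, and in the second $|\psi|_*^2\le2$. So the quantity $S$ of Lemma 9 is at most, respectively,
$$\|f-Au_k\|_{H_2^{-1}}^2+2\|u_k\|_{H_1}^2\qquad\text{and}\qquad3\|w_{k+1}\|_{H_2}^2. \tag{12}$$

**Change of variables.** Fix any $u^\circ$, and define
$$e_k=P_1^{-1/2}(u_k-u^\circ),\quad v_k=P_2^{-1/2}w_k,\quad B=P_2^{1/2}AP_1^{1/2},\quad\zeta=P_2^{1/2}(f-Au^\circ).$$
By (11), $\|B\|\le3/2$. Recursion (4) becomes
$$v_{k+1}=v_k+\tfrac12(\zeta-Be_k+N_k),\qquad e_{k+1}=e_k+\tfrac12(B^\top v_{k+1}+N_k'), \tag{13}$$
where $N_0,N_0',N_1,N_1',\dots$ is a martingale difference sequence. Write $U_k=(e_k,v_k)$ and $\Lambda=\|e_0\|^2+K^2\|\zeta\|^2$.

**The noise.** Note that $P_1^{-1/2}u_k=e_k-e_0$. Lemma 9 and (12) give
$$\mathbb E\|N_k\|^2\lesssim\frac\ell m\big(\Lambda+\mathbb E\|U_k\|^2\big),\qquad\mathbb E\|N_k'\|^2\lesssim\frac\ell m\,\mathbb E\|v_{k+1}\|^2 .$$
Since $\ell/m\le1$, (13) gives $\mathbb E\|v_{k+1}\|^2\lesssim\Lambda+\mathbb E\|U_k\|^2$. None of the hidden constants depends on $c_0$, while $\ell/m\le1/(c_0K)$. We can therefore fix the universal constant $c_0$ so that
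$$\mathbb E\|N_k\|^2+\mathbb E\|N'_k\|^2\le\frac1{2K}\big(\Lambda+\mathbb E\|U_k\|^2\big). \tag{14}$$

**The conserved form.** Let $T(e,v)=(e^+,v^+)$, where $v^+=v-\frac12Be$ and $e^+=e+\frac12B^\top v^+$. Let
$$E(e,v)=\|e\|^2+\|v\|^2-\tfrac12\langle v,Be\rangle .$$
Then
$$E(e^+,v^+)=\langle e^+,e\rangle+\|v^+\|^2=\|e\|^2+\langle v^+,v\rangle=E(e,v).$$
The form $E$ lies between $\frac58$ and $\frac{11}8$ times $\|e\|^2+\|v\|^2$. Thus $\|T^j\|^2\le3$ for all $j\ge0$.

**Boundedness.** Equation (13) can be written as
$$U_{k+1}=T\big(U_k+\tfrac12(0,\zeta+N_k)\big)+\tfrac12(N_k',0).$$
Unroll this and use orthogonality of the martingale differences. For $k\le K$,
$$\mathbb E\|U_k\|^2\le3\Big(\|e_0\|+\frac K2\|\zeta\|\Big)^2+\frac34\sum_{j<k}\big(\mathbb E\|N_j\|^2+\mathbb E\|N_j'\|^2\big).$$
The first term is at most $4\Lambda$. By (14) and induction,
$$\mathbb E\|U_k\|^2\le9\Lambda\quad(k\le K),\qquad\sum_{j<K}\mathbb E\|N_j\|^2\le5\Lambda .$$

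**Averaging.** Let $\bar e=\frac1K\sum_{k<K}e_k$. Summing the first equation of (13) gives
$$K(\zeta-B\bar e)=2v_K-\sum_{j<K}N_j .$$
Hence $K^2\,\mathbb E\|\zeta-B\bar e\|^2\le72\Lambda+10\Lambda=82\Lambda$. We also have $\mathbb E\|\bar e-e_0\|^2\le16\Lambda$.

Finally, $\zeta-B\bar e=P_2^{1/2}(f-A\bar u)$ and $\bar e-e_0=P_1^{-1/2}\bar u$. The bounds on $P_1$ and $P_2$ yield
$$K^2\,\mathbb EJ_f(\bar u)\le2\cdot82\Lambda+\tfrac32\cdot16\Lambda=188\Lambda,\qquad\Lambda\le2K^2J_f(u^\circ).$$
As $u^\circ$ was arbitrary, Theorem 2 follows. ∎

## Appendix C. Proofs of the Convergence Rates

**Proof of Theorem 3.** Here $H_1=H_2=C+\lambda I$, which lies between $C$ and $2C$. Assumption $\mathcal A_3$ says that $\|x\|_C\le s^{-1}\|Ax\|_{C^{-1}}$ for all $x$. Comparing with $u=A^{-1}f$ in Theorem 2,
$$\mathbb E\|\mathrm{Slow}(f)-A^{-1}f\|_C^2\le\frac{1600}{s^2K^2}\|A^{-1}f\|_C^2\le\frac{\rho^2}4\|A^{-1}f\|_C^2. \tag{15}$$

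Write $[X]=(\mathbb E\|X\|_C^2)^{1/2}$. Consider round $j$, and let $x=\theta_{j-1}-\theta^*$. Let $\hat A$ and $\bar N$ be the batch averages of $\phi\psi^\top$ and $(r-\psi^\top\theta^*)\phi$. Then
$$A^{-1}f=-x+A^{-1}\bar N-A^{-1}(\hat A-A)x .$$
The batch is independent of $x$, and $M_j\ge\ell K^2$. By the definition of $V$ and by $\mathcal A_2$,
$$[A^{-1}\bar N]=\sqrt{\frac V{M_j}},\qquad[A^{-1}(\hat A-A)x]\le\frac1s\sqrt{\frac\ell{M_j}}\,[x]\le\frac\rho{80}[x].$$
Apply (15) conditionally on $f$, and use the triangle inequality:
$$[\theta_j-\theta^*]\le[x+A^{-1}f]+\frac\rho2[A^{-1}f]\le\rho\,[\theta_{j-1}-\theta^*]+(1+\rho)\sqrt{\frac V{M_j}} .$$
Iterating, with $M_j\ge\rho^{L-j}M$, gives
$$[\theta_L-\theta^*]\le\rho^L\|\theta^*\|_C+\frac{1+\rho}{1-\sqrt\rho}\sqrt{\frac VM}.$$
For $\rho\le1/4$, the fraction $(1+\rho)/(1-\sqrt\rho)$ is at most $1+3\sqrt\rho$.

The sample count is
$$\sum_jM_j+2LKm\le\frac M{1-\rho}+O\big(L(\ell K^2+K\sqrt{\ell/\lambda})\big).$$
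By (11) with $\mu_1=\mu_2=0$, we have $s\le1$. So $K\asymp1/(s\rho)$, which gives the stated count. ∎

**Proof of the upper bound in Theorem 1.** On $\mathcal P(\ell,\lambda,s)$,
$$V\le s^{-2}\ell\,\mathbb E(r-\psi^\top\theta^*)^2\le4\ell/s^2 .$$
In Theorem 3, take $\rho=1/4$, $L=\lceil\log_4(2/\epsilon)\rceil$ and $M=100\ell/(s\epsilon)^2$. Each of the two error terms is at most $\epsilon/2$. Since $L\asymp\ln(1/\epsilon)\le\epsilon^{-2}$, the sample count is of order (1). This argument applies to every $s\in(0,1]$. ∎

**Proof of Theorem 4.** We have $K\ge1$ and $K^2\asymp n/\ell$. Since $\mu_2\ge1/n$, definition (2) gives $m\le2c_0\sqrt{\ell n}$. Thus $2Km\le n/2$, and at most $n$ samples are used.

The vector $f$ is the batch average of $r\phi$, so
$$\mathbb E\|f-b\|_{H_2^{-1}}^2\le\ell\,\mathbb Er^2/M .$$
Theorem 2, applied conditionally on $f$, gives
$$\mathbb EJ_f(\hat\theta)\le400\,\mathbb EJ_f(\theta^*)\lesssim\frac\ell n\big(\mathbb Er^2+\|\theta^*\|_{H_1}^2\big).$$
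The triangle inequality now yields (6). If $\mu_1=\mu_2=1/n\le\lambda$, then $C\preceq H_i\preceq2C$. So (7) follows from (6) and $\mathcal A_3$. ∎

## Appendix D. Proofs from Section 5

**Proof of Corollary 5.** Put $\psi=(\phi-\gamma\phi')/(2\sqrt D)$ and $r=R/(2\sqrt D)$. This leaves $\theta^*$ unchanged. We have $\|\psi\|\le1$, $\|\psi\|^2_{C^{-1}}\le\ell$, and
$$\mathbb E[\psi\psi^\top]\preceq\frac{2C+2DC}{4D}\preceq C .$$
Assumption $\mathcal A_3$ holds with $s=s_0/(2\sqrt D)$.

Dividing the rewards by $1+\|\theta^*\|_C$ puts the problem in $\mathcal P(\ell,\lambda,s)$. Both $\hat\theta$ and $\theta^*$ are linear in the rewards, so the upper bound in Theorem 1 gives the claim. ∎

**Proof of Corollary 6.** Put $\psi=(\phi-\gamma\phi')/2$ and $r=R/2$. The hypotheses give $\mu\le\mu_1\le1$. Since $\phi$ and $\phi'$ have the same law, $\mathcal A_2$ holds, and $x^\top Ax\ge s\|x\|_C^2$ for all $x$. Hence
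$$s\|x\|_C^2\le\|x\|_{H_2}\|Ax\|_{H_2^{-1}}\le\frac s2\|x\|_{H_2}^2+\frac1{2s}\|Ax\|^2_{H_2^{-1}} .$$
Rearranging, and using $\mu/\mu_1=\ell/(s^2n)$,
$$\|x\|_C^2\le\frac1{s^2}\|Ax\|_{H_2^{-1}}^2+\mu\|x\|^2\le\frac1{s^2}\Big(\|Ax\|_{H_2^{-1}}^2+\frac\ell n\|x\|_{H_1}^2\Big).$$
Take $x=\hat\theta-\theta^*$ and apply (6). The result follows because $\|\theta^*\|_{H_1}^2=\|\theta^*\|_C^2+\mu_1\|\theta^*\|^2$ and $\ell\mu_1/(s^2n)=\mu$. ∎

**Proof of Proposition 7.** Use a single state with $\phi=\phi'=\sqrt\lambda$, $\gamma=1-s$ and $R=s$. Then $C=\lambda$, $A=s\lambda$ and $\theta^*=\lambda^{-1/2}$.

For GTD2 and TDC, put $(\hat\alpha_k,\hat\beta_k,\hat w_k)=(\lambda\alpha_k,\lambda\beta_k,w_k)$. For GTD(0), put $(\hat\alpha_k,\hat\beta_k,\hat w_k)=(\lambda^2\alpha_k,\beta_k,w_k/\lambda)$. In each case, $\hat\alpha_k\le\min\{\lambda,\hat\beta_k\}$ and $\hat\beta_k\le1$.

Let $x_k=\theta_k-\theta^*$. Following Dalal et al. (2018), consider the tracking error $z_k=\hat w_k+sx_k$. The updates become
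$$x_{k+1}-x_k=\hat\alpha_k\big[-s^2x_k+(s-\chi)z_k\big],\qquad z_{k+1}=(1-\hat\beta_k)z_k+s(x_{k+1}-x_k).$$
Let $\Sigma=\sum_{k<n}|x_{k+1}-x_k|$. Since $z_0=sx_0$, the second equation gives
$$\sum_{k<n}\hat\beta_k|z_k|\le s(|x_0|+\Sigma).$$
The first equation then gives
$$\Sigma\le(n\lambda s^2+s)(|x_0|+\Sigma)\le\tfrac13(|x_0|+\Sigma).$$
So $|\theta_k|\le\Sigma\le\theta^*/2$ for all $k\le n$. Every convex combination therefore has $C$-norm error at least $1/2$.

Finally, $w_k$ is a convex combination of zero and the fast equilibria at $\theta_0,\dots,\theta_{k-1}$. The conditions of Dalal et al. (2018) place $\theta^*$ in the first projection ball. They also place the fast equilibrium of every point of that ball in the second. Hence no projection changes the iterates up to time $n$. ∎
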